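# How accurate can beliefs be when they agree with their own linear response?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raymond and Ricci-Tersenghi corrected the Bethe approximation so that its beliefs agree with linear response, and found errors of fourth order in the coupling strength $\beta$. Their response is taken at fixed Lagrange multipliers. We ask what accuracy is possible if the same constraints hold for the actual derivative of the beliefs. We consider schemes for Ising models that are additive over components, analytic in some root of the couplings, and computable in time polynomial in the number of spins and of digits. Unless the permanent is computable in polynomial time, each such scheme has, for every even $g\ge4$, an error of order at least $\beta^{g/2}$ on some ferromagnet of girth $g$. A scheme analytic in the couplings themselves cannot even be correct at first order. The exponent $g/2$ is attained by a new free energy, the logarithm of a single determinant, which satisfies the constraints and is exact on forests. For ferromagnets of bounded degree in fields bounded below by a positive constant, its magnetization error decays exponentially in the girth at every coupling strength.

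## I. Introduction

Variational methods such as naive mean field (NMF) and the Bethe approximation estimate a correlation in two ways: from the beliefs, and by linear response [1]. The two estimates usually differ. Forcing them to agree on single spins gives the adaptive-TAP equations [2] and a corrected susceptibility propagation [3]. Raymond and Ricci-Tersenghi imposed agreement on coupled pairs [4], and then on spins and pairs together [5]. With both constraints they found errors $O(\beta^4)$ for couplings of size $\beta$, on arbitrary graphs. The method was extended to general regions and alphabets in [6].

In these methods the multipliers enforcing the constraints are held fixed while the response is calculated. The multipliers depend on the fields, so this response is not the derivative of the magnetizations that the method returns. In this paper we determine the price of removing that discrepancy. We consider schemes that are additive, regular and efficient, as defined below. Assuming that the permanent is hard, the best possible error is of order $\beta^2$ on general ferromagnets, and $\beta^{g/2}$ on graphs of even girth $g$. The uncorrected Bethe approximation has error $O(\beta^g)$, so exact agreement costs half of the order.

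A tension between exact identities is familiar in many-body theory, where it has been argued that an approximation obeying both the conservation laws and crossing symmetry must be exact [7]. Here inexact solutions exist, and the question is their accuracy. They turn out to be multilinear polynomials, which links the problem to tractable probabilistic models [8], [9] and to the hardness of approximating distributions by them [10]. Our bound differs in applying at arbitrarily weak coupling, where inference to any fixed order is easy.

Our construction follows the idea of the Godsil–Gutman determinant for matchings [11]. For chains, Ising zeros have previously been related to the spectra of unitary matrices [12].

### A. Beliefs and linear response

Consider $N$ spins $\sigma_i=\pm1$ with partition function
$$Z=\mathrm{Tr}\exp\Big(\sum_{(i,j)\in I}J_{ij}\sigma_i\sigma_j+\sum_iH_i\sigma_i\Big).$$
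Here $\mathrm{Tr}$ sums over states and $I$ is the graph of non-zero couplings. Its girth is the length of its shortest cycle. We write $\partial_i=\partial/\partial H_i$, $t_i=\tanh H_i$ and $T_i=1-t_i^2$. The exact magnetizations and connected correlations are $C_i^*$ and $\chi^*_{ij}$.

A *scheme* is any rule that returns magnetizations $C_i(H,J)$ and, for $(i,j)\in I$, pair parameters $C_{ij}=C_{ji}$. It need not come from a free energy. Its response is the full derivative $\chi_{ij}=\partial_jC_i$. We call the scheme *consistent* if the two constraints of [5] hold for this response:
$$\chi_{ii}=1-C_i^2\quad\forall i,\qquad\qquad \chi_{ij}=C_{ij}\quad\forall (i,j)\in I.\tag{1}$$

Two spins already show the difference from the fixed-multiplier constraint. The adaptive-TAP equation is $\operatorname{atanh}C_1=H_1+JC_2-J^2(1-C_2^2)C_1+O(J^4)$, with solution
$$\operatorname{atanh}C_1=H_1+Jt_2+J^3t_2T_2(2t_1^2-1)+O(J^4).$$
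Hence $\chi_{11}/(1-C_1^2)=1+4J^3t_1t_2T_1T_2+O(J^4)$, and (1) fails.

For the lower bound a scheme need only be defined for small fields and small couplings $J\ge0$. We use three properties, which are typical of methods solved by a contracting iteration at weak coupling.

- **Additive.** A single spin has $C_1=t_1$. The beliefs on each connected component of $I$ are those returned for that component alone, with its spins renumbered in increasing order.
- **$q$-regular**, for a positive integer $q$. On any graph of the class considered, put $J_e=x_e^q$ with $x_e\ge0$. Then each $C_i$ extends holomorphically to $|H_j|,|x_e|<2^{-\nu(N)}$ and is bounded there by $2^{\nu(N)}$, where $\nu$ is a fixed increasing polynomial. *Regular* means $q$-regular for some $q$.
- **Efficient.** At rational points of this domain with $x\ge0$, each $C_i$ can be computed to within $2^{-b}$ in time polynomial in $b$ and the length of the input.

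### B. Solutions of the consistency equations

Although (1) concerns only spins and edges, it determines the global form of the beliefs.

**Lemma 1.** *Fix $J$ with $I$ connected. Let the $C_i$ be real analytic and consistent on an open box of fields, with $\chi_{ij}\not\equiv0$ for all $(i,j)\in I$. Then $C_i=\partial_iW$, where for some real constants $\mu_S$*
$$e^{W}=\prod_i\cosh H_i\ \sum_{S\subseteq\{1,\dots,N\}}\mu_S\prod_{i\in S}t_i.\tag{2}$$

*Proof.* For $i\ne j$ write $i\sim j$ if $\chi_{ij}=\chi_{ji}\not\equiv0$. This holds on edges. We show that $i\sim j\sim k$ with $i\neq k$ implies $i\sim k$.

Let $f=C_j$, and denote its derivatives by subscripts. By analyticity we may work on a smaller box where $f_if_k\ne0$. Since $f_i=\partial_jC_i$,
$$f_{ii}=\partial_j(1-C_i^2)=-2C_if_i.$$
Along a line in the direction $H_i$, the function $w=\exp\int C_i\,dH_i$ satisfies $w''=w$, and $w^2f_i$ is constant. Integrating, $f$ is a non-constant Möbius function of $u=e^{2H_i}$. Likewise it is a Möbius function of $v=e^{2H_k}$.

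Fix the other fields. Möbius maps preserve cross-ratios, so $f(u,v)$ is a rational function of $u$ and of three values $f(u_1,v),f(u_2,v),f(u_3,v)$. It is therefore rational in $(u,v)$. Write $f=P/Q$ in lowest terms. Fixing one variable at a generic value preserves coprimality, so $P$ and $Q$ have degree at most one in each variable.

Thus $f_i=uA(v)/Q^2$ for some polynomial $A$, and
$$C_i=-\tfrac12\partial_i\log|f_i|=-1+\partial_i\log|Q|.$$
In the same way $C_k=-1+\partial_k\log|Q|$, so $\chi_{ik}=\chi_{ki}$.

If $\chi_{ik}\equiv0$, then $f_{ik}=\partial_j\chi_{ik}\equiv0$. This gives $0=f_{ikj}=\partial_i\partial_k(1-f^2)=-2f_if_k$, a contradiction. Hence $i\sim k$.

Since $I$ is connected, $\chi$ is symmetric, and $C=\nabla W$ for some $W$. The first constraint in (1) now reads $\partial_i^2e^W=e^W$. Solving it one variable at a time gives (2). ∎

Equation (2) says that $e^W=\mathrm{Tr}[w(\sigma)e^{\sum_iH_i\sigma_i}]$ for real weights $w(\sigma)$, possibly of both signs. The responses of every order are then the cumulants of this one measure. Conversely, the magnetizations and connected correlations of any such measure satisfy (1).

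## II. Limits on implementation

### A. Weak coupling limit

Counting the perfect matchings of a bipartite graph, that is, evaluating a 0–1 permanent, is #P-complete [13].

**Theorem 1.** *Assume that 0–1 permanents cannot be computed in polynomial time.*

*(a) Let $g\ge4$ be even. Let a scheme be consistent, additive, regular and efficient on ferromagnets of girth at least $g$. Then there are a ferromagnet $J$ of girth $g$, spins $i\ne j$ and $c>0$ such that, at couplings $\beta J$ and $H=0$,*
$$|\chi_{ij}-\chi_{ij}^*|\ge c\,\beta^{g/2}\qquad\text{for all small }\beta>0.$$
*There are also arbitrarily small fields $H$ at which $|C_i-C^*_i|\ge c(H)\beta^{g/2}$ for all small $\beta$, with $c(H)>0$.*

*(b) Let a scheme be consistent, additive, 1-regular and efficient on all ferromagnets. Then the same conclusions hold for two coupled spins, with $\beta$ in place of $\beta^{g/2}$.*

The idea is that the top coefficient in (2) can be read off from the beliefs, and at leading order it is a sum over ways of covering the spins. For $q=1$ only perfect matchings contribute. For $q>1$, large connected diagrams with fractional powers of $J$ can also contribute, and we know nothing about their coefficients. We cancel all of them by replacing each edge with a bundle of parallel paths.

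Let $n=g/2$ in case (a) and $n=1$ in case (b). Put $D=qn$ and $K=3^{D-1}$. Let $\Theta$ be the graph in which spins 1 and 2 are joined by $K$ internally disjoint paths of $n$ edges. Its interior spins are numbered path by path. In case (a) it has girth $g$, and in case (b) it is a single edge.

Write $y_k=(y_{k1},\dots,y_{kn})$ for the variables $x$ along path $k$. For a list $\alpha=(\alpha_1,\dots,\alpha_m)$ of non-zero vectors in $\mathbb Z_{\geq0}^n$, define
$$M_\alpha(y)=\sum_{k_1<\dots<k_m}y_{k_1}^{\alpha_1}\cdots y_{k_m}^{\alpha_m},\qquad M_\emptyset=1,$$
and let $|\alpha|$ be its degree. These are quasi-symmetric functions [14] in vector variables. At $H=0$ the exact correlation on $\Theta$ is $\chi^*_{12}=\tanh\sum_k\operatorname{atanh}\prod_l\tanh y_{kl}^q$. Its lowest term has degree $D$ and equals
$$\Gamma(y)=\sum_k\prod_l y_{kl}^{\,q}.$$

The next lemma is a variant of Prouhet's construction of equal power sums [15].

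**Lemma 2.** *There is a sequence $\xi$ of $K$ vectors in $\mathbb C^n$, with algebraic entries, such that $M_\alpha(\xi)=0$ for $0<|\alpha|<D$ and $\gamma:=\Gamma(\xi)\ne0$.*

*Proof.* For a concatenation of two sequences,
$$M_\alpha(\xi',\xi'')=\sum_{\alpha=(\alpha',\alpha'')}M_{\alpha'}(\xi')M_{\alpha''}(\xi'').$$
Suppose all the functions of degrees $1,\dots,d-1$ vanish on both sequences. Then they vanish on the concatenation, and those of degree $d$ add.

Start from the single vector $(1,\dots,1)$. For $d=1,\dots,D-1$ replace $\xi$ by $(\xi,\xi,\omega\xi)$, where $\omega^d=-2$. This multiplies the functions of degree $d$ by $2+\omega^d=0$. It multiplies $\Gamma$ by $2+\omega^D$, which is non-zero because $|\omega|^D>2$. ∎

*Proof of Theorem 1.*

*1) Reduction to Taylor coefficients.* Suppose that on $\Theta$, for some $i\ne j$, the Taylor series in $x$ of $\chi_{ij}-\chi^*_{ij}$ at $H=0$ has a non-zero homogeneous part of degree $d\le D$. Choose $x^0$ with positive entries where this part is non-zero, and put $x=\beta^{1/q}x^0$. The error is then at least $c\beta^{n}$ for small $\beta$.

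The degree-$d$ part of $C_i-C_i^*$ at $x^0$ has a non-zero $H_j$-derivative at $H=0$. It is therefore non-zero at arbitrarily small fields, and both conclusions follow.

So assume that on $\Theta$ all the $\chi_{ij}$ with $i\ne j$ are exact through degree $D$ at $H=0$. We shall compute the number $\mathrm{pm}(G_0)$ of perfect matchings of any connected bipartite graph $G_0$ on $2r$ vertices.

*2) The instance.* Form $G$ by replacing each edge $e$ of $G_0$ with a copy of $\Theta$, with variables $y^e$. Number the vertices of $G_0$ first, and call them base spins. Then number the interior spins copy by copy, so that each copy is ordered as $\Theta$ is. In case (a), $G$ has girth $g$.

Setting all but one variable of $\Theta$ to zero shows that two coupled spins have $\chi_{12}=x^q+O(x^{q+1})$ at $H=0$. By additivity, the response on each edge of $G$ is a non-zero analytic function of $x$. Lemma 1 therefore applies for a dense set of positive $x$.

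Normalize $W$ by $W(H,x)=\int_0^1\sum_iH_iC_i(\tau H,x)\,d\tau$. By analyticity, $C=\nabla W$ and (2) hold for all small complex $H$ and $x$. For a set $B$ of spins let $\chi_B=\big(\prod_{i\in B}\partial_i\big)W$ at $H=0$. Differentiating (2) gives
$$\mu_S=\sum_{\text{partitions }\mathcal P\text{ of }S}\ \prod_{B\in\mathcal P}\chi_B.\tag{3}$$

*3) Cancellation.* Let $B$ be a non-empty set of base spins. The coefficient of a monomial $x^a$ in $\chi_B$ can be calculated with every coupling outside the support of $a$ set to zero. Additivity then gives two facts.

- The coefficient vanishes unless $B$ and the support of $a$ lie in a single component of that support. Also, $\chi_B$ has no constant term.
- The coefficient depends only on this component as an ordered graph, together with $B$ and the exponents.

For each $e$, let $k_1<\dots<k_m$ be the paths of copy $e$ on which $a$ is non-zero, and let $\alpha^e$ list their exponent vectors. Moving these vectors to any other increasing sequence of paths gives an order-isomorphic component. Hence each homogeneous part of $\chi_B$ is a linear combination of products $\prod_eM_{\alpha^e}(y^e)$. In each product the edges with $\alpha^e\neq\emptyset$ connect $B$ in $G_0$, and there is at least one such edge.

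Now put $y^e=s\xi$ for every $e$. By Lemma 2 each of these edges contributes a factor $O(s^D)$, so
$$\chi_B=O\big(s^{D\max(1,|B|-1)}\big).\tag{4}$$
The exponent is larger than $D|B|/2$ unless $|B|=2$.

If $|B|=2$, a term of order $s^D$ involves only one copy of $\Theta$, and that copy joins the two spins. By our assumption on $\Theta$, the coefficient of $s^D$ is $\gamma$ if $B$ is an edge of $G_0$, and zero otherwise. Taking $S$ in (3) to be the set of all base spins,
$$\mu_S=\gamma^r\,\mathrm{pm}(G_0)\,s^{Dr}+O(s^{Dr+1}).\tag{5}$$

*4) Extraction.* Put $H_i=h$ on the base spins, $H_i=0$ on the others, and $y^e=y$ for all $e$. Let $\varphi(h,y)$ be the sum of the $C_i$ over the base spins. With $t=\tanh h$, (2) gives
$$(\cosh h)^{-2r}\exp\int_0^h\varphi(h',y)\,dh'=\sum_{S\subseteq\{1,\dots,2r\}}\mu_S(y)\,t^{|S|}.$$
By (5), after substituting $y=s\xi$ the coefficient of $t^{2r}s^{Dr}$ is $\gamma^r\mathrm{pm}(G_0)$. It is determined by the Taylor coefficients of $\varphi$ of degree at most $(D+2)r$. There are polynomially many of these, because $\varphi$ has a fixed number $1+Kn$ of variables.

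A forward difference quotient of step $\delta$ at the origin is an average of the corresponding derivative over a box of side at most $(D+2)r\delta$. By regularity and Cauchy's inequalities, it differs from the derivative at the origin by at most $2^{\mathrm{poly}(N)}\delta$. It uses only values at non-negative rational points. Taking $\delta=2^{-\mathrm{poly}(N)}$, efficiency gives the required coefficients to any polynomial number of digits in polynomial time.

The remaining steps are the substitution of the fixed algebraic numbers $\xi$, integration, exponentiation and the change from $h$ to $t$. They act on power series in a fixed number of variables, truncated at polynomial degree, and they amplify errors by at most $2^{\mathrm{poly}(N)}$. Dividing by $\gamma^r$ and rounding gives $\mathrm{pm}(G_0)$ in polynomial time, contrary to the hypothesis. ∎

None of the four conditions on the scheme can be dropped:

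- The exact solution has all of them except, presumably, efficiency.
- The Taylor polynomial of $\log Z$ in $J$, of any fixed degree, has all except consistency.
- The Taylor polynomial of $Z$ has all except additivity.
- The last scheme, applied to each component separately, has all except regularity.

### B. Agreement to finite order

One might ask for agreement only through order $k$ in the couplings. For free energies analytic in $J$, the same argument bounds the cost.

**Theorem 2.** *Let $C=\nabla W$ be additive and 1-regular on all ferromagnets, with $\chi_{12}=J_{12}+O(J_{12}^2)$ for two spins at $H=0$. Suppose the expansion of each $\chi_{ii}-(1-C_i^2)$ in $J$ has no terms of degree at most $k$. Then the $k$-edge matchings of any $N$-vertex graph can be counted in time $\mathrm{poly}(N)$, given evaluations of the $C_i$ to $\mathrm{poly}(N)$ digits. The polynomials depend only on $\nu$.*

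*Proof.* Normalize $W(0,J)=0$, and regard $P=e^W/\prod_i\cosh H_i$ as a function of the $t_i$. Direct differentiation gives
$$T_i^2\,\frac{\partial^2P}{\partial t_i^2}=P\,\big(\chi_{ii}-1+C_i^2\big).$$
So $P$ is multilinear through degree $k$ in $J$, with coefficients (3).

Put $J_e=s$ on the edges of the graph and $H_i=h$ on all spins. Additivity gives (4) with $D=1$. As in (5), for $|S|=2k$ the coefficient of $s^k$ in $\mu_S$ counts the perfect matchings of $S$. Thus the coefficient of $t^{2k}s^k$ in $P$ counts all $k$-edge matchings. It is extracted as in step 4. ∎

Under the exponential time hypothesis, $k$-edge matchings cannot be counted in time $f(k)N^{o(k/\log k)}$ for any computable $f$ [16]. So a family of such free energies, one for each $k$ and with a common $\nu$, cannot be evaluated to these polynomially many digits in that time. Truncating the series of $\log Z$ already gives both agreement and accuracy through order $k$ at cost $N^{O(k)}$.

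## III. Implementation

### A. A determinantal scheme

Theorem 1(b) shows that a useful scheme in our class must involve a root of the couplings. The square root suffices.

For $e=(i,j)$ with $i<j$, put $a_e=e^{-2J_e}$, $b_e=|1-a_e^2|^{1/2}$ and $\epsilon_e=\operatorname{sign}J_e$. Let $R_e$ be the $N\times N$ identity matrix with its block on rows and columns $i,j$ replaced by
$$\begin{pmatrix}a_e&b_e\\-\epsilon_eb_e&a_e\end{pmatrix}.$$
This block has determinant one, and it is a rotation when $J_e>0$. List the edges in any order, and define
$$U=\prod_{e\in I}R_e,\qquad z=\mathrm{diag}(e^{-2H_i}),\qquad \tilde Z=e^{\sum_eJ_e+\sum_iH_i}\det(1+Uz).\tag{6}$$

Identify a state with its set $S$ of negative spins. Then $\det(1+Uz)=\sum_S\det U_{S,S}\prod_{i\in S}z_i$. So (6) amounts to replacing the exact weight $\prod_{e\text{ cut by }S}a_e$ by the principal minor $\det U_{S,S}$. We take as beliefs the marginals of the resulting measure, so that
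$$C_i=\partial_i\log|\tilde Z|=\big[(1+Uz)^{-1}(1-Uz)\big]_{ii}.$$
These beliefs are consistent wherever $\tilde Z\ne0$. They require one matrix inversion, with no multipliers and no iteration.

**Lemma 3.** *If $I$ is a forest, then $\det U_{S,S}=\prod_{e\text{ cut by }S}a_e$ for every $S$, and so $\tilde Z=Z$. If $I$ has girth $g$ and its edges are listed as $L$ consecutive matchings, the identity for the minor holds whenever $L|S|<g$.*

*Proof.* Let the edges be $e_1,\dots,e_m$. By the Cauchy–Binet formula,
$$\det U_{S,S}=\sum_{S=S_0,S_1,\dots,S_m=S}\ \prod_{l=1}^m\det(R_{e_l})_{S_{l-1},S_l}.$$
A factor can be non-zero in two cases only.

- The set is unchanged, $S_l=S_{l-1}$. The factor is $a_{e_l}$ if this set cuts $e_l$, and one otherwise.
- One element of the set moves across $e_l$. The factor is $\pm b_{e_l}$.

The term without moves is the exact weight. In any other term the set returns to $S$, so the edges with a move form a non-empty subgraph with all degrees even. This subgraph contains a cycle, so there are at least $g$ moves, and in a forest no such term exists. Each matching allows at most $|S|$ moves, which proves the second statement. ∎

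The proof also shows that, on any graph, the average of $\tilde Z$ over independent uniform signs of the $b_e$ is exactly $Z$. This is the analogue of the identity in [11].

### B. Weak coupling limit

**Theorem 3.** *Let $I$ have maximum degree $\Delta$ and girth $g$. Let the couplings, of either sign, satisfy $|J_e|\le\beta\le1/(100\Delta^2)$. For every ordering of the edges and all real fields, the beliefs of (6) are the marginals of a probability distribution, and for all $i\neq j$*
$$|C_i-C_i^*|,\ \ |\chi_{ij}-\chi_{ij}^*|\ \le\ 3\,(100\Delta^2\beta)^{g/2}.\tag{7}$$
*With the edges in lexicographic order, the scheme is additive, 2-regular and efficient.*

*Proof.* Put $J_e=\epsilon_ex_e^2$ and $b_e=2x_e\big[(1-e^{-4J_e})/(4J_e)\big]^{1/2}$. Keeping the signs $\epsilon_e$ fixed, let the $x_e$ be complex with $|x_e|\le1/(10\Delta)$. Then $R_e$ is holomorphic in $x_e$, and
$$|a_e-1|+|b_e|\le0.3|x_e|+2.1|x_e|\le 1/(4\Delta).$$

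*1) Bounds on the scheme.* Let $V=U-1$. Entrywise, $|V|\le\sum_{k\ge1}\big(\sum_e|R_e-1|\big)^k$. In the maximum row sum norm this gives $\|V\|\le\sum_{k\geq1}4^{-k}=1/3$. For real $x$ all principal minors of $U=1+V$ are therefore positive, which proves the first claim.

Let $p=\mathrm{diag}((1-t_i)/2)$. Then
$$\tilde Z=e^{\sum_eJ_e}\prod_i(2\cosh H_i)\,\det(1+Vp).$$
The matrix $Y=(1+Vp)^{-1}V$ has $\|Y\|\le1/2$. Differentiating,
$$C_i=t_i-\tfrac12T_iY_{ii},\qquad \chi_{ij}=-\tfrac14T_iT_jY_{ij}Y_{ji}\quad(i\ne j).\tag{8}$$
Hence $|C_i|\le5/4$ and $|\chi_{ij}|\le1/16$.

*2) Bounds on the exact solution.* We use the vertex splitting of Weitz [17]. We claim that for these complex couplings and real fields, with any spins pinned, $Z\ne0$ and all magnetizations have modulus at most one. The proof is by induction on the number of free spins, the case of none being clear.

Replace a free spin $i$ by one pinned leaf for each of its edges, and flip the leaves from $-1$ to $+1$ in turn. Flipping the leaf on $e$ multiplies the partition function by $(1+m\tanh J_e)/(1-m\tanh J_e)$. Here $m$ is the magnetization of its neighbour when that leaf is deleted, and $|m|\le1$ by induction.

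Therefore $Z_{\sigma_i=+}/Z_{\sigma_i=-}=e^{2(H_i+u)}$ with $|u|\le2\Delta\max_e|J_e|<\pi/4$. It follows that $Z\neq0$ and $|C_i^*|=|\tanh(H_i+u)|\le1$, proving the claim.

If $m_\pm$ is the magnetization of $j$ with $\sigma_i$ pinned to $\pm1$, then $\chi^*_{ij}=\frac12(1-C_i^{*2})(m_+-m_-)$. So $|\chi^*_{ij}|\le2$.

*3) Comparison.* Both differences in (7) are holomorphic in $x$ and bounded by 3. By Lemma 3 they vanish whenever the support of $x$ is a forest. Every monomial in their Taylor series therefore contains a cycle, and has degree at least $g$. The Schwarz lemma, applied along $s\mapsto sx$ for $|s|\le1/(10\Delta\sqrt\beta)$, gives (7).

Finally, matrices $R_e$ from different components act on disjoint blocks, and renumbering a component in increasing order preserves the lexicographic order. This gives additivity. The bound on $Y$ also holds for complex $|H_i|\le1/2$, and $R_e=1$ at $x_e=0$. With $\Delta<N$, (8) then gives 2-regularity and efficiency. ∎

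For ferromagnets containing triangles, a simpler determinant gains half an order. Let $X$ be antisymmetric with $X_{ij}=x_{ij}=\sqrt{J_{ij}}$ for $i<j$, let $t=\mathrm{diag}(t_i)$, and put
$$\tilde Z'=\prod_i(2\cosh H_i)\,\det(1+Xt).\tag{9}$$
This has the form (2), so it is consistent. Transposition shows that the determinant is even in $x$. Its logarithm is therefore $\sum_{i<j}J_{ij}t_it_j+O(x^4)$, which is exact through degree three in $x$.

For $|x_e|\le1/(10\Delta)$ the matrix $Y'=(1+Xt)^{-1}X$ has norm at most $1/9$. Also $C_i=t_i+T_iY'_{ii}$ and $\chi_{ij}=-T_iT_jY'_{ij}Y'_{ji}$. The preceding proof now shows that (9) is additive, 2-regular and efficient. It also bounds the errors by $3(100\Delta^2\beta)^2$ on every ferromagnet with $J_e\le\beta\le1/(100\Delta^2)$.

We summarize the optimal orders of error for consistent, additive and efficient schemes, assuming that the permanent is hard.

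- For schemes analytic in $J$, the order is $\beta$. Ignoring the couplings already achieves this.
- For regular schemes on arbitrary ferromagnets, it is $\beta^2$, by Theorem 1 with $g=4$ and by (9).
- For regular schemes on graphs of girth at least $g$, with $g$ even, it is $\beta^{g/2}$, by Theorems 1 and 3.

### C. Strong coupling regime

The scheme (6) remains accurate for ferromagnets in a field, however large the couplings. The proof compares expansions in $z$, as in the algorithm of Liu, Sinclair and Srivastava [18].

**Theorem 4.** *Let $J_e\ge0$ and $H_i\ge h>0$. Let $I$ have girth $g$, and list its edges as $L$ consecutive matchings. Then $\tilde Z>0$, and for every spin*
$$|C_i-C_i^*|\le\frac{4\,e^{-2hg/L}}{1-e^{-2h}}.$$

By Vizing's theorem one can always take $L\le\Delta+1$.

*Proof.* The Lee–Yang theorem [19] states that $\sum_S\prod_{e\text{ cut by }S}a_e\prod_{i\in S}z_i$ has no zeros when all $|z_i|<1$. The same is true of $\det(1+Uz)$, because $U$ is orthogonal. This determinant equals one at $z=0$, so $\tilde Z>0$.

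Write either polynomial as $A+z_iB$, with $A$ and $B$ independent of $z_i$. The absence of zeros gives $A\neq0$ and $|B|\le|A|$. The magnetization $(A-z_iB)/(A+z_iB)$ therefore has positive real part.

Substitute $z_j=s\,e^{-2(H_j-h)}$. Both magnetizations become holomorphic functions on $|s|<1$, with positive real part and value one at $s=0$. By Carathéodory's inequality their Taylor coefficients have modulus at most two. By Lemma 3 the coefficients of degree less than $g/L$ coincide. Summing the remaining terms at $s=e^{-2h}$ gives the bound. ∎

## IV. Conclusion

Holding the multipliers fixed is essential to the accuracy found in [5]. If the permanent is hard, no additive, regular and efficient scheme can satisfy the same constraints with its full response and keep an error $O(\beta^4)$, or even $o(\beta^2)$, on all graphs. This holds whatever regions, multipliers or auxiliary equations the scheme uses. Full agreement is nevertheless compatible with exactness on forests, and a single determinant attains the optimal order at every even girth.

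The lower bound concerns methods whose cost is polynomial in the number of digits, so it does not restrict sampling methods. Its hard instances have a maximum degree that depends on $q$ and $g$, and we have not determined the optimal order at a fixed small degree. For odd $g\ge5$ our results place the optimal exponent between $g/2$ and $(g+1)/2$. The determinant also depends on the order of the edges and the signs of the $b_e$, and a good choice of these may extend the range of couplings in Theorem 3.
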